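# Optimal Order and Efficiency of Multipoint Methods with Higher-Order Divided Differences in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study deterministic methods for smooth equations in a real Banach space that choose $n$ nodes adaptively and may use all mean-value divided differences of order at most $r$ on them. Cost is the number of nodes, and order is uniform over operators with given derivative bounds. In dimension at least $2r+2$, the Kung–Traub order $2^{n-1}$ is attainable if and only if $n\le 2r+1$. In dimension at most $r+1$, it is attainable for every $n$. An explicit method has the $(2r+1)$-step Fibonacci numbers as its orders, and in dimension at least $n$ no method with equally accurate substeps does better. For $r\ge10$ and large $n$, however, higher order is obtained by moving the nodes away from the best available approximations. In infinite dimension, the optimal efficiency index is $2-\Theta(4^{-r}/r)$, whereas the Fibonacci method gives $2-\Theta(4^{-r})$.

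**Keywords:** multipoint methods; divided differences; maximal order; efficiency index; Banach spaces

**MSC:** 65J15; 65H10; 41A05

## 1. Introduction

This paper concerns the best order with which one can approximate a simple solution $\alpha$ of

$$F(x)=0, \tag{1}$$

where $F$ is a smooth map from an open convex subset $D$ of a real Banach space $B\neq\{0\}$ into $B$. Since $F'(\alpha)$ is an isomorphism, allowing a second space as the range would add nothing.

For scalar equations, Kung and Traub [2] reached order $2^{n-1}$ with $n$ evaluations. Woźniakowski [3] proved this optimal for Hermite data, and Colbrook [4] recently did so for arbitrary function and derivative values. Castro Marín [5] obtained the same upper bound for systems by a reduction to one variable. These results do not say which scalar orders survive in higher dimension.

Sharma, Argyros and Kumar [1] carried an optimal eighth-order scalar family to Banach spaces by replacing difference quotients with first-order divided difference operators. They proved convergence, tested the order numerically, and pointed out that some scalar methods do not generalize. There is a basic obstacle. On the line, function values at distinct nodes determine the whole table of divided differences. In a Banach space, each column of the table can contain new information. We therefore ask how much of the table the optimal order requires, and what is achievable when the table is cut off.

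We use the mean-value divided differences

$$F[y_0,\dots,y_j]=\int_{\Delta_j}F^{(j)}(\theta_0y_0+\dots+\theta_jy_j)\,d\theta , \tag{2}$$

where $\Delta_j$ is the standard simplex, of volume $1/j!$. Thus $F[y]=F(y)$ and $F[y,y]=F'(y)$.

To define maximal order, let $D$ be the open unit ball. An *$(n,r)$-method* starts at $z_1=x$. For $k=1,\dots,n$, it receives all $F[z_{i_0},\dots,z_{i_j}]$ with $i_0<\dots<i_j\le k$ and $0\le j\le r$, and then chooses $z_{k+1}\in D$ by an arbitrary deterministic rule. The nodes $z_1,\dots,z_n$ may coincide, and $z_{n+1}$ is the output.

Let $\mathcal F(\beta)$ consist of the smooth $F:D\to B$ with a specified zero $\alpha$ such that $\|\alpha\|\le\frac12$, $\|F'(\alpha)^{-1}\|\le\beta$ and $\|F^{(j)}\|\le j!\beta^j$ on $D$ for $j\ge1$. The point $z_k$ *has order $p$* if for every $\beta$ there are $C,\varrho>0$ with

$$\|z_k-\alpha\|\le C\|x-\alpha\|^p\qquad\text{whenever } F\in\mathcal F(\beta),\ \|x-\alpha\|<\varrho . \tag{3}$$

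Let $P_r(n)$ be the supremum of the orders of the output over all $(n,r)$-methods. Composition gives $P_r(n+n')\ge P_r(n)P_r(n')$. By Fekete's lemma, the optimal efficiency index is

$$\lambda_r=\sup_nP_r(n)^{1/n}=\lim_{n\to\infty}P_r(n)^{1/n}.$$

Throughout, $r\ge1$ and $N=2r+1$. The $N$-step Fibonacci numbers are given by $p_1=1$ and $p_{k+1}=p_k+\dots+p_{k-N+1}$, with $p_j=0$ for $j\le0$. We prove the following.

1. If $\dim B\ge2r+2$, then $P_r(n)=2^{n-1}$ exactly when $n\le2r+1$. If $\dim B\le r+1$, equality holds for all $n$ (Theorem 4).
2. In every $B$, an explicit method gives each $z_k$ the order $p_k$ (Theorem 1). If $\dim B\ge n$, no method whose nodes have these orders has an output of order above $p_{n+1}$ (Theorem 3).
3. For $r\ge10$ and large $n$, methods with less accurate nodes exceed $p_{n+1}$ (Example 2).
4. If $\dim B=\infty$, then $\dfrac{4^{-r}}{8r}\le2-\lambda_r\le\dfrac{4096\cdot4^{-r}}{r}$ (Theorem 5).

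For $r=1$, our explicit step is that of Potra's method of order $1.839\ldots$ [6], and order seven from four nodes is known [7]. We know of no earlier determination of the threshold in 1 or the rate in 4. The Newton formula for (2) comes from Kergin interpolation [8], and the products of differences in Lemma 1 occur in the ideals of Li and Li [9]. The upper bounds use indistinguishable perturbations, as in [3,4,10], with a new direction at each step, as in resisting-oracle arguments such as [11].

The cost model counts nodes and ignores arithmetic. The upper bounds do not cover coordinatewise divided differences, which differ from (2) [12]. In high dimension we do not determine $P_r(n)$ exactly for $n>2r+1$, and we do not settle the threshold for $r+2\le\dim B\le2r+1$.

Section 2 constructs the methods and proves their local convergence. Section 3 gives the upper bounds. Section 4 contains examples, and Section 5 returns to the eighth-order problem of [1].

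## 2. Local Convergence

The map (2) is symmetric in its nodes and in its $j$ arguments. For any list of nodes $T$, it satisfies

$$F[a,b,T](a-b,\cdot)=F[a,T]-F[b,T]. \tag{4}$$

We write arguments as a commutative product. For a product $\omega$ of $j-2$ vectors, $F[y_1,\dots,y_j](\omega)$ is the linear operator obtained by leaving one argument free. This notation extends linearly to homogeneous polynomials $\omega$. Repeated use of (4) gives, for $m\ge2$,

$$F[\alpha,y_1]=\sum_{j=2}^mF[y_1,\dots,y_j]\Big(\prod_{i=2}^{j-1}(\alpha-y_i)\Big)+F[\alpha,y_1,\dots,y_m]\Big(\prod_{i=2}^{m}(\alpha-y_i)\Big). \tag{5}$$

For every invertible operator $A$,

$$y_1-A^{-1}F(y_1)-\alpha=A^{-1}\big(A-F[\alpha,y_1]\big)(y_1-\alpha). \tag{6}$$

The task is thus to approximate (5) with the available data.

**Lemma 1.** *Partition $\{1,\dots,j\}$ into at most $r+1$ classes. Suppose that the product $\omega$ includes a factor $y_a-y_b$ for each pair $a<b$ in the same class. Then $F[y_1,\dots,y_j](\omega)$ is a signed sum of divided differences of order at most $r$ on these nodes, applied to factors of $\omega$.*

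**Proof.** For $j\le r+1$ there is nothing to prove. Otherwise two indices $a,b$ share a class. Apply (4) to the factor $y_a-y_b$. Both resulting terms have $j-1$ nodes and satisfy the hypothesis, so induction applies. □

Define a method by $z_1=z_2=x$ and, for $k\ge2$,

$$z_{k+1}=z_k-A_k^{-1}F(z_k),\qquad A_k=\sum_{j=2}^{m}F[y_1,\dots,y_j]\Big(\prod_{i=2}^{j-1}(y_{i-1}-y_i)\Big), \tag{7}$$

where $m=\min(k,N)$ and $y_i=z_{k+1-i}$. The $j$th term contains the factors $y_1-y_2,\ y_3-y_4,\dots$. The corresponding pairs and the remaining singletons form $\lceil(j+1)/2\rceil\le r+1$ classes. By Lemma 1, method (7) needs only divided differences of order at most $r$.

Its analysis uses the conditions (A):

- $(a_1)$ $F$ is of class $C^N$ on $D$, $F(\alpha)=0$, and $F'(\alpha)$ is invertible.
- $(a_2)$ For some $\gamma>0$, the open ball with center $\alpha$ and radius $1/(10\gamma)$ lies in $D$, and on it $\|F'(\alpha)^{-1}F^{(j)}\|\le j!\gamma^{j-1}$ for $2\le j\le N$.

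**Theorem 1.** *Under (A), let $t=10\gamma\|x-\alpha\|<1$. Then method (7) is well defined and*

$$10\gamma\|z_k-\alpha\|\le t^{p_k}\qquad(k\ge1).$$

*The solution is unique in the ball of $(a_2)$. In particular, $P_r(n)\ge p_{n+1}$.*

**Proof.** After scaling, assume that $\gamma=1$ and $F'(\alpha)=I$. Divided differences of orders $2,\dots,N$ on the ball then have norm at most one. By (4), $\|F[\alpha,y]-I\|\le0.1$ for $y$ in the ball, which gives uniqueness.

Assume the estimate up to $k\ge2$. Put $d_i=t^{p_{k+1-i}}$ and $d=d_2\cdots d_m$. The recurrence for $p_k$ gives $d_{i-1}\le d_i\cdots d_m$ for $2\le i\le m$.

In the $j$th term of (5), replace the factors $\alpha-y_i$ by $y_{i-1}-y_i$, one at a time. The total change is at most

$$\sum_{i=2}^{j-1}10^{2-j}\,2^{j-1-i}\,(d_2\cdots d_{i-1})\,d_{i-1}\le5^{2-j}d .$$

The remainder in (5) is at most $d/10$. Hence $\|A_k-F[\alpha,y_1]\|\le0.35\,d$ and $\|A_k^{-1}\|\le1/0.55$. Now (6) gives $10\|z_{k+1}-\alpha\|\le d_1d=t^{p_{k+1}}$.

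Finally, every $F\in\mathcal F(\beta)$ satisfies (A) with $\gamma=\beta^3$. □

Let $\varphi_N>1$ solve $\sum_{i=1}^N\varphi_N^{-i}=1$. Then $p_k^{1/k}\to\varphi_N$. From $\varphi_N^N(2-\varphi_N)=1$ one has the standard bounds

$$2^{-N}<2-\varphi_N<2^{1-N}\qquad(N\ge2). \tag{8}$$

Next we improve on $\varphi_N$. The idea is to displace each node by a combination of earlier steps. This creates approximate linear relations among the steps, which allow Lemma 1 to reach further terms of (5).

We use the strong Lefschetz property of monomial complete intersections, due to Stanley [13]; see also [14]. Let $\mathcal A=\mathbb R[X_1,\dots,X_H]/(X_1^{e_1},\dots,X_H^{e_H})$ and $e=\sum(e_i-1)$. For $e/2\le d\le e$, multiplication by $(X_1+\dots+X_H)^{2d-e}$ maps the homogeneous part $\mathcal A_{e-d}$ onto $\mathcal A_d$. A change of coordinates gives the following consequence.

(S) *If any $H$ of the linear forms $\ell_0,\dots,\ell_H$ in $H$ variables are independent, then the ideal $(\ell_0^{e_0},\dots,\ell_H^{e_H})$ contains every form of degree greater than $\frac12\sum_{i=0}^H(e_i-1)$.*

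**Lemma 2.** *Suppose that any $H$ of the linear forms $X_1,\dots,X_H,v_1,\dots,v_q$ in $X_1,\dots,X_H$ are independent. Let $R_1,\dots,R_q$ be positive integers whose sum $R$ satisfies $H>3R+4q$. Then $X_1\cdots X_H$ lies in the ideal generated by the products of $q$ distinct members of the list*

$$X_1^2,\dots,X_H^2,\ v_1^{R_1},\dots,v_q^{R_q}.$$

**Proof.** Suppose that fewer than $q$ distinct members have been factored out of a term. The cofactor has degree at least $H-2q-R>\frac12(H+R)$, and at least $H+1$ members are unused. By (S), the cofactor lies in the ideal of the unused members. Repeat until $q$ members have been factored out of every term. □

**Theorem 2.** *Let $r\ge2^{11}$, $L=\lfloor\log_2r\rfloor-9$ and $m=2r+L$. In every $B$,*

$$P_r(n)\ge\varphi_{m-1}^{\,n-2m-1}\qquad(n\ge3m+2).$$

**Proof.** Put $\lambda=\varphi_{m-1}$ and $H=2^{L+7}\le r/4$. Let $h=\|F(x)\|$, which is comparable to $\|x-\alpha\|$. If $h=0$, return $x$. Otherwise set $h_k=h^{\lambda^k}$ for all integers $k$. We assume that $h$ is small, and all implied constants depend only on $n,r,\beta$.

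*The nodes.* Spend $2m+2$ nodes on $m+1$ Newton steps, obtaining $\hat\alpha=\alpha+O(h^{2^{m+1}})$. Number the subsequent nodes $z_1,z_2,\dots$.

Divide the positive integers into consecutive blocks of length $H$. Let $I_k$ be the block two places before the one containing $k$, with $I_k=\emptyset$ for $k\le2H$. Thus $H<k-i<3H$ for $i\in I_k$. From an approximation $\hat z_k$, form the node

$$z_k=\hat z_k-h_k\sum_{i\in I_k}\frac{g_i}{k-i},\qquad g_i=\frac{z_{i+1}-z_i}{h_i}. \tag{9}$$

We shall construct the $\hat z_k$ so that

$$\hat z_k-\alpha=O(h_kh_{k-m}). \tag{10}$$

Inductively, (10) implies $z_k-\alpha=O(h_k)$ and $g_{k-1}=O(1)$. For $k\le m$, take $\hat z_k=\hat\alpha$.

*Reduction of the induction step.* Let $k\ge m$. Write

$$y_i=z_{k+1-i},\qquad d_i=h_{k+1-i},\qquad \tau_i=g_{k+1-i}=\frac{y_{i-1}-y_i}{d_i}.$$

The definition of $\lambda$ gives $d_{i-1}=d_i\cdots d_{i+m-2}$. Fix $2\le j\le m$ and put $\rho=d_j\cdots d_m$. For $1\le b<i<j$ we have $d_{i-1}/d_i\le\rho$, so

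$$\frac{\alpha-y_i}{d_i}=\tau_i+O(\rho),\qquad \frac{y_b-y_i}{d_i}=\tau_i+O(\rho). \tag{11}$$

It suffices to compute $F[y_1,\dots,y_j](\tau_2\cdots\tau_{j-1})$ up to $O(\rho)$ for each $j$. Indeed, multiplying by $d_2\cdots d_{j-1}$ and summing over $j$ then gives, by (5), an operator

$$A=F[\alpha,y_1]+O(d_2\cdots d_m).$$

By (6), the point $\hat z_{k+1}=z_k-A^{-1}F(z_k)$ has error $O(d_1\cdots d_m)=O(d_0d_m)$, which is (10).

For $j\le2r+1$, Lemma 1 applies as in (7). It remains to treat $j=2r+2+s$ with $0\le s\le L-2$.

*The relations.* For $3\le c\le s+3$, formula (9) reads

$$y_c=\hat z_{k+1-c}-d_cv_c,\qquad v_c=\sum_{u\in J_c}\frac{\tau_u}{u-c}.$$

The sets $J_c$ have $H$ elements and are pairwise equal or disjoint. Their union $J$ lies in $[H+4,r]\subseteq[3s+6,r]$. By (10),

$$\tau_c-v_c=\frac{y_{c-1}-\hat z_{k+1-c}}{d_c}=O(d_{c+m}).$$

Put $K_c=2^{c+m+2-j}$. Since $\frac32<\lambda<2$, we have $K_c\lambda^{-c-m}\ge2\lambda^{1-j}\ge\sum_{l\ge j}\lambda^{-l}$. Therefore

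$$\|\tau_c-v_c\|^{K_c}=O(\rho). \tag{12}$$

*A polynomial identity.* Regard the $\tau_i$ as indeterminates, and let $R_c=K_c+c$. Then

$$\sum_cR_c\le2^{L+4}+(L+1)^2\le2^{L+5},$$

so $H>3\sum_cR_c+4(s+1)$. All minors of the Cauchy matrix $(1/(u-c))$ are nonzero. Hence Lemma 2 applies to each distinct set $J_c$, with the forms $v_c$ supported on it.

Multiplying the results expresses $\prod_{u\in J}\tau_u$ as a sum of multiples of products

$$\prod_{c\in T}v_c^{R_c}\prod_{u\in W}\tau_u^2,\qquad T\subseteq\{3,\dots,s+3\},\quad W\subseteq J,\quad |T|+|W|=s+1 .$$

By the binomial theorem, $v_c^{R_c}$ lies in the ideal generated by $\tau_c^c$ and $(\tau_c-v_c)^{K_c}$. Multiples of the latter contribute $O(\rho)$, by (12). Apart from these, $\tau_2\cdots\tau_{j-1}$ is a linear combination of monomials of degree $j-2$, with coefficients independent of $h$ and $F$. Each monomial is divisible by

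$$\prod_{\substack{2\le i<j\\ i\notin J}}\tau_i\ \prod_{c\in T}\tau_c^c\ \prod_{u\in W}\tau_u^2$$

for some such $T$ and $W$.

*Evaluation of a monomial.* Partition $\{1,\dots,j\}$ into the following classes:

- the singleton $\{j\}$ and the class $\{1,2\}\cup T$;
- for each $u\in W$, a triple consisting of $u$ and two unused indices from $\{s+4,\dots,3s+5\}$;
- for each $u\in J\setminus W$, the pair $\{u,u+r\}$;
- arbitrary pairs formed from the remaining indices.

Outside the first two classes and the triples there are $j-3-|T|-3|W|=2(r-1-|W|)$ indices. Thus the pairing is possible, and there are exactly $r+1$ classes.

For each $i$, the exponent of $\tau_i$ in the monomial is at least the number of smaller indices $b$ in the class of $i$. For each such $b$, replace one factor $\tau_i$ by $(y_b-y_i)/d_i$. By (11), this costs $O(\rho)$, and Lemma 1 computes the result from the data.

This proves (10). With $n$ nodes in total, the output $\hat z_{n-2m-1}$ has the stated order. □

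## 3. Maximal Order

Call a polynomial $G$ *invisible* for a list of nodes if all its divided differences of order at most $r$ on sublists vanish. Put

$$\nu(G)=\sum_j\frac{\|G^{(j)}(0)\|}{j!}.$$

This norm is submultiplicative, and $\|G^{(j)}\|\le(\deg G)^j\nu(G)$ on $D$. We need invisible polynomials of small norm that are large at a prescribed point. The next lemma supplies a model on a simplex with vertices $e_1,\dots,e_N$, the standard basis of $\mathbb R^N$.

**Lemma 3.** *There is a polynomial $Q$ on $\mathbb R^N$ with $Q(0)=1$ that is invisible for every list $e_1,\dots,e_{N-1},e_N,\dots,e_N$. It has degree at most $N$, and degree at most one in each of $x_1,\dots,x_{N-1}$.*

**Proof.** For $t\in\mathbb R^N$ near $\mathbf 1=(1,\dots,1)$, let $f_t(x)=\big(1+\sum_i(t_i-1)x_i\big)^{-1}$. Define a functional on functions of $t$ by

$$\mathcal D=\sum_{I\subseteq\{1,\dots,N-1\}}\ \sum_{l=0}^{N-|I|}\binom{N-|I|}{l}\frac1{l!}\Big(\prod_{i\in I}\partial_{t_i}\Big)\partial_{t_N}^{\,l}\Big|_{t=\mathbf 1}.$$

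Put $Q(x)=\mathcal Df_t(x)$. Then $Q(0)=1$, and $Q$ has the stated degrees.

The Genocchi–Hermite formula for the scalar function $1/(1+s)$ gives

$$f_t[e_{i_0},\dots,e_{i_j}](e_{l_1},\dots,e_{l_j})=\frac{(1-t_{l_1})\cdots(1-t_{l_j})}{t_{i_0}\cdots t_{i_j}} .$$

Suppose that $j\le r$ and that only $e_N$ is repeated among the nodes. The right side is then a combination of Laurent monomials $t^a$ with

$$a_i\ge-1\ \ (i<N),\qquad \sum_ia_i\le-1,\qquad \sum_i|a_i|\le2j+1\le N .$$

It is enough to show that $\mathcal Dt^a=0$ for such $a$. By Vandermonde's convolution,

$$\mathcal Dt^a=\sum_I\binom{a_N+N-|I|}{N-|I|}\prod_{i\in I}a_i ,$$

which is the coefficient of $\zeta^N$ in

$$(1+\zeta)^{N+a_N}\prod_{i<N}\Big(1+\frac{a_i\zeta}{1+\zeta}\Big)=(1+\zeta)^{N+a_N-u-v}\prod_{i<N,\ a_i>0}\big(1+(a_i+1)\zeta\big).$$

Here $u$ and $v$ count the negative and positive $a_i$ with $i<N$. The exponent $N+a_N-u-v$ is at least $N-\sum|a_i|\ge0$. So the right side is a polynomial of degree $N+a_N-u\le N+\sum a_i<N$, and the coefficient vanishes. □

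**Lemma 4.** *Let $w,y_1,\dots,y_k\in D$, with $w\ne y_i$. In each case below there is a scalar polynomial $G$, invisible for $y_1,\dots,y_k$, with $\deg G\le k$ and $\nu(G)\le1$. The constant $c>0$ depends only on $k$ and $r$.*

*(a) One can always achieve $|G(w)|\ge c\prod_{i=1}^k\|y_i-w\|$.*

*(b) Suppose that $k\ge N$, $0<\delta_1\le\dots\le\delta_N\le1$, and*

$$\operatorname{dist}\big(w,\operatorname{aff}(y_j,\dots,y_k)\big)\ge\delta_j\ \ (j\le N),\qquad \|y_i-w\|\le\tfrac12\delta_{i+1}\ \ (i<N).$$

*Put $\kappa_i=\|y_i-w\|/\delta_i\ge1$ and $K=\prod_{i<N}\kappa_i$. Then one can achieve $|G(w)|\ge cK^{-N}\delta_1\cdots\delta_N$.*

**Proof.** (a) Let $\ell_i$ be a norming functional of $y_i-w$. Set $\ell=k^{-1}\sum s_i\ell_i$, with the $s_i$ independent and uniform on $[-1,1]$. For each $i$, the inequality $|\ell(y_i-w)|\ge\|y_i-w\|/(2k^2)$ fails with probability at most $1/(2k)$. Fix a choice for which all $k$ inequalities hold, and take

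$$G(x)=2^{-k}\prod_i\ell(x-y_i).$$

This is a polynomial in $\ell(x)$ with the zeros $\ell(y_i)$, counted with multiplicity. It is invisible by the Genocchi–Hermite formula.

(b) Write $b_i=y_i-w$. The Hahn–Banach theorem gives functionals $\phi_1,\dots,\phi_N$ with $\phi_j(b_i)=1$ for $i\ge j$ and $\|\phi_j\|\le1/\delta_j$. Define

$$\psi_j=\frac{\phi_j-\phi_{j+1}}{1-\phi_{j+1}(b_j)}\ \ (j<N),\qquad \psi_N=\phi_N,\qquad \xi_j=\psi_j-\sum_{i<j}\psi_j(b_i)\xi_i .$$

The denominators are at least $\frac12$, so $\|\psi_j\|\le4/\delta_j$. By induction on $j$, the map $\xi=(\xi_1,\dots,\xi_N)$ sends $b_i$ to $e_{\min(i,N)}$.

Let $S_j=1+\sum_{i<j}\kappa_i\delta_i\|\xi_i\|$. Then $\delta_j\|\xi_j\|\le4S_j$ and $S_{j+1}\le5\kappa_jS_j$. Hence $\|\xi_j\|\le5^NK/\delta_j$.

By Lemma 3, $Q(\xi(x-w))$ is invisible and equals one at $w$. Every monomial of $Q$ has the form $x_N^l\prod_{i\in I}x_i$ with $I\subseteq\{1,\dots,N-1\}$ and $l+|I|\le N$. Moreover, $\delta_N^l\prod_{i\in I}\delta_i\ge\delta_1\cdots\delta_N$. Thus the norm $\nu$ of this polynomial is at most a constant times $K^N/(\delta_1\cdots\delta_N)$. Normalizing it proves (b). □

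Define $q_1=1$ and

$$q_{k+1}=\sum_{j\le k}q_j-\frac{\sigma_k}{N+1},\qquad \sigma_k=\begin{cases}\sum_{j\le k-N}q_j,&k\le\dim B,\\[2pt] 0,&k>\dim B.\end{cases} \tag{13}$$

**Theorem 3.** *Consider any $(n,r)$-method.*

*(a) The order of its output is at most $q_{n+1}$.*

*(b) If $\dim B\ge n$ and $z_k$ has order $p_k$ for every $k\le n$, then the order of the output is at most $p_{n+1}$.*

*(c) If $\dim B=\infty$, bound (a) holds even when the constants in (3) may depend on $F$. There is one entire operator, with $\|F'-I\|\le\frac12$ on $D$, for which the output estimate fails for every $p>q_{n+1}$.*

**Proof.** (a) Put $\varepsilon_k=c_k\varepsilon^{q_k}$, where $\varepsilon$ is small. The constants $c_k\in(0,1]$ will be chosen successively, independently of $\varepsilon$, with $c_{k+1}\le c_k/5$. Then $\varepsilon_{k+1}\le\varepsilon_k/5$.

Start with $F_0=I$ and $z_1=w_0=0$. Suppose that $F_k$ has the zero $w_k$, that $\|F_k'-I\|\le\frac12$ on $D$, and that the method produces $z_1,\dots,z_{k+1}$ on $F_k$. Let

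$$E_j=\operatorname{aff}(z_1,\dots,z_j)\ \text{ if } j\le\dim B,\qquad E_j=\{z_j\}\ \text{ otherwise}.$$

Each $E_j$ is a proper closed affine subspace. Moving along a direction that almost norms a functional constant on $E_{k+1}$, we find $w=w_{k+1}$ with

$$\|w-w_k\|\le4\varepsilon_{k+1},\qquad\operatorname{dist}(w,E_{k+1})\ge2\varepsilon_{k+1}.$$

Since $\sum_{l>j}4\varepsilon_l\le\varepsilon_j$, these choices ensure

$$\operatorname{dist}(w,E_j)\ge\varepsilon_j\ \ (j\le k+1),\qquad \|w-z_1\|\le5\varepsilon_1 . \tag{14}$$

We claim that there is a polynomial $G$ of degree at most $n$, invisible for $z_1,\dots,z_k$, with

$$\nu(G)\le1,\qquad|G(w)|\ge c\,\varepsilon^{q_{k+1}}, \tag{15}$$

where $c>0$ does not depend on $\varepsilon$ or $c_{k+1}$.

For $k=0$, take $G=1$. If $k\geq 1$ and $\sigma_k=0$, use Lemma 4(a). Otherwise $N<k\le\dim B$. Put $y_i=z_{k+1-i}$ and $\delta_i=\varepsilon_{k+1-i}$, and define $K$ as in Lemma 4(b).

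If $K\ge\varepsilon^{-\sigma_k/(N+1)}$, Lemma 4(a) gives $|G(w)|\ge cK\varepsilon_1\cdots\varepsilon_k$, which implies (15).

Suppose instead that $K<\varepsilon^{-\sigma_k/(N+1)}$. For $k-N<j<k$, (13) gives

$$q_{j+1}-q_j\ge\frac N{N+1}\sum_{l<j}q_l>\frac{\sigma_k}{N+1}.$$

For small $\varepsilon$, it follows that $\|y_i-w\|\le K\delta_i\le\frac12\delta_{i+1}$ for $i<N$. Lemma 4(b) applies and gives a lower bound with exponent

$$\frac{N\sigma_k}{N+1}+\sum_{j\le k}q_j-\sigma_k=q_{k+1}.$$

This proves the claim.

Now set

$$F_{k+1}=F_k-\frac{G(\cdot)}{G(w)}\,F_k(w).$$

This operator vanishes at $w$ and has the same data as $F_k$ on $z_1,\dots,z_k$. The method therefore produces the same $z_1,\dots,z_{k+1}$ on it. Since $\|F_k(w)\|\le6\varepsilon_{k+1}$, we have $\nu(F_{k+1}-F_k)\le6c_{k+1}/c$. Choose $c_{k+1}$ so that this is at most $1/(2n(n+1))$.

All the $F_k$ then satisfy $\nu(F_k-I)\le1/(2n)$. Hence $\|F_k'-I\|\le\frac12$ on $D$, and $F_k\in\mathcal F(n+1)$. For $F_{n+1}$ and its zero $\alpha=w_{n+1}$, (14) gives

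$$\|x-\alpha\|\le5\varepsilon,\qquad\|z_{n+1}-\alpha\|\ge c_{n+1}\varepsilon^{q_{n+1}}.$$

Letting $\varepsilon\to0$ proves (a).

(b) Repeat the construction with $p_k$ in place of $q_k$. For $k\le N$, Lemma 4(a) gives (15). For $k>N$, apply the assumed orders to $F_k\in\mathcal F(n+1)$. Together with $\|w-w_k\|\le\varepsilon_k$, they give $\|z_j-w\|=O(\varepsilon^{p_j})$ for $j\le k$. Thus $K=O(1)$. Since $p_{j+1}>p_j$ for $j\ge2$, the hypotheses of Lemma 4(b) hold for small $\varepsilon$. That lemma gives (15) with exponent $p_k+\dots+p_{k-N+1}=p_{k+1}$.

(c) Perform the construction of (a) in rounds $l=1,2,\dots$. Each round starts from the operator $F_0$ and the zero $w_0$ left by the previous round, and takes $z_1=w_0$. Put all earlier nodes in front of the current list, both in the definition of $E_j$ and in the requirement of invisibility.

The earlier nodes have positive distance from $w_0$. For small $\varepsilon$, they change only the degree and the constant in Lemma 4(a), which is now also used for $k=0$. Lemma 4(b) applies as before.

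The total correction in round $l$ has degree at most $ln$. Choose the $c_k$ so that its norm $\nu$ is at most $2^{-l-1}(ln)^{-ln}$. Then choose $\varepsilon<1/l$ so small that $c_{n+1}\ge\varepsilon^{1/l}$ and that $\varepsilon_1$ is at most one fifth of the previous round's $\varepsilon_{n+1}$.

The operators converge to an entire $F$ with $\|F'-I\|\le\frac12$ on $D$, and their zeros converge to its zero $\alpha$. The data of every round are preserved. In round $l$,

$$0<\|z_1-\alpha\|\le5\varepsilon,\qquad\|z_{n+1}-\alpha\|\ge\varepsilon^{q_{n+1}+1/l},$$

which proves (c). □

**Theorem 4.** *We always have $P_r(n)\le2^{n-1}$. Equality holds, and is attained, if $n\le2r+1$ or $\dim B\le r+1$. The inequality is strict if $n\ge2r+2$ and $\dim B\ge2r+2$.*

**Proof.** By (13), $q_{n+1}\le2^{n-1}$. If $\dim B\ge N+1$, then $q_{N+2}=2^N-1/(N+1)$, and so $q_{n+1}<2^{n-1}$ for all $n\ge N+1$. Theorem 3(a) gives both upper bounds. For $n\le N$, Theorem 1 gives the order $p_{n+1}=2^{n-1}$.

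Let $\dim B\le r+1$. We use a known feature of Kergin interpolation. If the nodes are in general position, the differences of any $\dim B+1$ of them span $B$. By (4), every divided difference is then determined by those of order at most $\dim B-1\le r$.

Run (7) with $m=k$. Move each node after the first by at most $h^{2^n}$, where $h=\|F(x)\|$, to keep the nodes in general position. If $h=0$, return $x$. The estimates in the proof of Theorem 1, with unspecified constants, give $z_{k+1}-\alpha=O(h^{2^{k-1}})$ for $1\le k\le n$. □

**Theorem 5.** *If $\dim B=\infty$, then for every $r\ge1$,*

$$\frac{4^{-r}}{8r}\le2-\lambda_r\le\frac{4096\cdot4^{-r}}{r}.$$

*The right-hand inequality holds in every $B$.*

**Proof.** Put $\theta=1/(N+1)$ and $\Lambda=2-\theta2^{-N}$. If $q_j\le\Lambda^{j-1}$ for $j\le k$, then (13) gives

$$q_{k+1}\le\Lambda^k\Big(\sum_{i\le N}\Lambda^{-i}+(1-\theta)\sum_{i>N}\Lambda^{-i}\Big)=\Lambda^k\,\frac{1-\theta\Lambda^{-N}}{\Lambda-1}\le\Lambda^k .$$

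By Theorem 3(a), $2-\lambda_r\ge2-\Lambda=4^{-r}/(4r+4)\ge4^{-r}/(8r)$.

For $r<2^{11}$, Theorem 1 and (8) give $2-\lambda_r<4^{-r}$, which suffices. For $r\ge2^{11}$, Theorem 2 and (8) give $2-\lambda_r<2^{2-L}4^{-r}$, and $2^L>r/2^{10}$. □

## 4. Examples

**Example 1.** Table 1 lists the orders of method (7). The bold entries equal $2^{n-1}$ and are optimal in every $B$. In the other positions, $2^{n-1}$ is unattainable once $\dim B\ge2r+2$.

**Table 1.** The order $p_{n+1}$ of method (7) with $n$ nodes.

| $n$ | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| $r=1$ | **4** | 7 | 13 | 24 | 44 | 81 |
| $r=2$ | **4** | **8** | **16** | 31 | 61 | 120 |
| $r=3$ | **4** | **8** | **16** | **32** | **64** | 127 |

**Example 2.** We show that $\lambda_r>\varphi_N$ in every $B$ when $r\ge10$. Consequently, $P_r(n)>p_{n+1}$ for large $n$, and the assumption on the substeps in Theorem 3(b) cannot be dropped.

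Use the notation and the Newton start of Theorem 2, with $m=N+1$ and with $\lambda<2$ to be chosen. Replace (9) by

$$z_k=\hat z_k-h_k(g_{k-2}+g_{k-4}+\dots+g_{k-16})\qquad(k\ge17),$$

and take $z_k=\hat z_k$ for $k\le16$. Fix $0<\eta<\varphi_N^{-N-1}$. In place of (10), we prove $\hat z_k-\alpha=O(h_k^{1+\eta})$ by induction.

Let $J=\{5,7,\dots,19\}$ and $v=\sum_{u\in J}\tau_u$. Then $\tau_3-v=O(d_3^\eta)$. The difference $v^8-8!\prod_{u\in J}\tau_u$ consists of monomials containing a square, and $\tau_3v^8$ lies in the ideal $(\tau_3^2,(\tau_3-v)^8)$.

Up to $O(d_3^{8\eta})$, the product $\tau_2\cdots\tau_N$ is therefore a combination of monomials divisible by $\tau_3^2$ or by some $\tau_u^2$ with $u\in J$. Each of them retains all factors $\tau_i$ with $2\le i\le N$ and $i\notin J$.

In the first case use the class $\{1,2,3\}$, and in the second the classes $\{1,2\}$ and $\{3,4,u\}$. Pair each unused $u'\in J$ with $u'+1$. Pair the other indices up to $N$ arbitrarily, and leave $N+1$ alone. This gives $r+1$ classes, so Lemma 1 applies after the replacements made in Theorem 2.

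By (5) and (6), the error of $\hat z_{k+1}$ is bounded by a constant times

$$d_1\cdots d_N\,d_3^{8\eta}+d_1\cdots d_{N+1}+\sum_{i=2}^N(d_1\cdots d_{i-1})\,d_{i-1}.$$

At $\lambda=\varphi_N$, the first term equals $d_0^{1+8\eta/\varphi_N^3}$, and each of the others is at most $d_0^{1+\varphi_N^{-N-1}}$. Both exponents strictly exceed $1+\eta$. The strict inequalities persist for some $\lambda>\varphi_N$, independent of $k$. This closes the induction and gives $\lambda_r\ge\lambda$.

## 5. Applications

The three methods of [1] use the nodes $x,x,y,z$ and first-order divided differences. With the divided difference (2), they are $(4,1)$-methods. By Theorem 4, they do not have order eight when $\dim B\ge4$, and no change of their weights or nodes can give them that order. If $y$ and $z$ have orders two and four, Theorem 3(b) limits the output to order seven.

A single second-order divided difference removes this obstruction. For $n=4$ and $r=2$, identity (4) turns method (7) into

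$$\begin{aligned}
y&=x-F'(x)^{-1}F(x),\\
z&=y-\big(2F[y,x]-F'(x)\big)^{-1}F(y),\\
x^+&=z-\big(F[z,y]+F[z,x]-2F[y,x]+F'(x)+F[z,x,x](y-x,\cdot)\big)^{-1}F(z).
\end{aligned}$$

The first two substeps are those of the Ostrowski-based method in [1]. Under conditions (A) with $N=5$, Theorem 1 gives

$$\|x^+-\alpha\|\le(10\gamma)^7\|x-\alpha\|^8\qquad\text{for }\|x-\alpha\|<\frac1{10\gamma}.$$

This method thus has order eight in every real Banach space. By Theorem 4, no four-node method has higher order, whatever the order of its divided differences.
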